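\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Counting Proof of the Storage-Retrieval Inner Bound\\ for $(2,2)$ PIR Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian, Sun, and Chen gave an inner bound, in terms of five discrete auxiliary random variables, on the storage-retrieval rate region of zero-error private information retrieval (PIR) with two messages and two databases. Their argument rests on multiple description coding, and hence on the multivariate covering lemma. We give a short, self-contained proof of the whole bound (with a misprint in its definition corrected) that does not use this lemma or a substitute for it. After an elementary adjustment of the rates, the covering constraints become the Slepian-Wolf constraints of one additional decoder. A single union bound then handles all decoders, and the pigeonhole principle gives a code that is exact on many message pairs. Translating the messages extends it to all pairs.
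\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user fetches one of several messages without revealing to any single database which one is wanted. For long messages, the least possible download was determined by Sun and Jafar \cite{capacity}. Much less is known when storage is also counted, even for the $(2,2)$ system of two messages and two databases. Sun and Jafar \cite{multiround} found the least storage of single-round zero-error linear codes at the minimum download of this system, and outer bounds for general codes were given in \cite{storage}.

Tian, Sun, and Chen \cite{tsc} showed that non-linear codes do better than linear ones. Their main result is a general inner bound \cite[Theorem 1]{tsc}, obtained by regarding the answers as multiple descriptions \cite{egc,vkg} of the message pair. The argument is brief because it quotes the multiple description region with binning \cite{vkg,ppr}. Written out, it has three parts: the multivariate covering lemma, usually proved by a second-moment calculation \cite{egk,nel}; an error analysis for decoding the selected codewords from their bins; and an expurgation step to remove the remaining errors.

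The closest alternative is the method of Yassaee, Aref, and Gohari \cite{osrb}, which uses the bins of a Slepian-Wolf code as codebooks; Muramatsu \cite{muramatsu} treats multiple descriptions in a similar way. The method of \cite{osrb} replaces the covering lemma by a theorem stating that low-rate bin indices are almost uniform and independent of the source. This theorem is combined with the Slepian-Wolf theorem through approximations in total variation. The result is a code with small error, so a conversion to zero error, such as those of \cite{changrant,le}, would still have to follow.

In this work, we show that the Slepian-Wolf half of that method is enough for the bound of \cite{tsc}. The label rates can be raised until the covering constraints turn into Slepian-Wolf constraints for a decoder that knows the messages. Because this decoder succeeds, distinct tuples in one bin belong to distinct message pairs, and so covering reduces to counting the tuples in a large bin. The count is accurate only in the exponent, but that suffices, since a short list of translations moves every message pair into the covered set. No second moment or approximation of distributions is needed. The proof uses only the submodularity of entropy, the weak law of large numbers, the union bound, and the pigeonhole principle.

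The individual tools are known. The binning estimate is Cover's proof \cite{cover} of the Slepian-Wolf theorem \cite{sw}, and the use of bins as codebooks is taken from \cite{osrb,muramatsu} and their predecessors. Raising a vector to a base of a submodular function is due to Edmonds \cite{edmonds}. Hashing at a conditional entropy rate also appears in work on information inequalities \cite{mmrv,matus}. Fixing an index by averaging and then repairing a code with small success probability is used by Langberg and Effros \cite{le}, and covering by translates is a classical device; see \cite{mazumdar} for a use in storage and index coding. Our contribution is to combine these so that the multivariate covering lemma drops out.

\section{Preliminaries}

Logarithms are to base $2$. For a set of indices $J$, we write $U_J=(U_i)_{i\in J}$ for a subtuple, and $\rho(J)=\sum_{i\in J}\rho_i$ for a sum of rates.

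\subsection{Problem Definition}

We use the model of \cite{tsc}. The messages $W_1,W_2$ are independent and uniform on $\F_2^L$. Database $d\in\{1,2\}$ stores a binary string $S_d$ of fixed length, which is a function of $(W_1,W_2)$. To retrieve $W_k$, the user draws queries $(Q_1^{[k]},Q_2^{[k]})$ independently of the messages. Database $d$ returns a binary string $A_d^{[k]}$, which is a function of $Q_d^{[k]}$ and $S_d$, and whose length depends only on the query. A PIR code must meet two requirements:
\begin{itemize}
\item \emph{Correctness:} $W_k$ is recovered without error from $k$, the queries, and the answers.
\item \emph{Privacy:} for each $d$, the distribution of $(Q_d^{[k]},A_d^{[k]},S_d)$ does not depend on $k$.
\end{itemize}

\begin{defn}
The region $\cR$ consists of the pairs $(\bar\alpha,\bar\beta)$ such that, for every $\epsilon>0$ and all sufficiently large $L$, some PIR code stores at most $2L(\bar\alpha+\epsilon)$ bits in total and downloads at most $2L(\bar\beta+\epsilon)$ bits in total in expectation.
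\end{defn}

\subsection{The Query Structure}

As in \cite{multiround,tsc}, the queries take values in $\{1,2\}$. The first query is uniform, and
\begin{align}
Q_2^{[1]}=Q_1^{[1]},\qquad Q_2^{[2]}=3-Q_1^{[2]}.\label{eq:query}
\end{align}
For either $k$, each query alone is uniform and independent of the stored strings. Hence every code with these queries is private.

\subsection{Multiple Description Rate Constraints}

Fix an integer $t\ge1$. Let $V_1,V_2$ be independent and uniform on $\F_2^t$, and let $U_0=(V_1,V_2)$, so that $H(U_0)=2t$. Let $U_1,\ldots,U_5$ be discrete random variables of finite entropy, jointly distributed with $U_0$. They are called $X_0,X_1,X_2,Y_1,Y_2$ in \cite{tsc}. Put
\begin{align*}
\cM=\{1,\ldots,5\},\qquad \cB_1=\{1,2,3\},\qquad \cB_2=\{4,5\},\qquad
\cA_{q_1q_2}=\{1,\,1+q_1,\,3+q_2\}.
\end{align*}
Database $d$ holds the descriptions in $\cB_d$, and the queries $(q_1,q_2)\in\{1,2\}^2$ retrieve those in $\cA_{q_1q_2}$.

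A vector of codebook rates $\gamma=(\gamma_1,\ldots,\gamma_5)$ satisfies the \emph{covering constraints} if
\begin{align}
\gamma(J)\ \ge\ \sum_{i\in J}H(U_i)-H(U_J|U_0)\qquad\text{for all }J\subseteq\cM.\label{eq:cover}
\end{align}
Given $\gamma$, we call a vector of bin rates $\rho=(\rho_1,\ldots,\rho_5)$ \emph{decodable on} $\cA\subseteq\cM$ if
\begin{align}
\gamma(J)-\rho(J)\ \le\ \sum_{i\in J}H(U_i)-H(U_J|U_{\cA\setminus J})\qquad\text{for all }J\subseteq\cA.\label{eq:pack}
\end{align}
These are the inequalities that define the regions $\cR_{MD}$ and $\cR^*_{MD}$ in \cite{tsc}. We use them only as inequalities, and assume no coding theorem about them.

\section{A Special Case: Covering with One Description}

This section is informal motivation, and nothing later depends on it. Suppose there is a single description $U_1$. Give each length-$n$ sequence $u_1$ a random label at a rate just above $H(U_1|U_0)$. By the Slepian-Wolf theorem, for most typical pairs $(u_0,u_1)$, the sequence $u_0$ and the label determine $u_1$. There are about $2^{nH(U_0,U_1)}$ such pairs and about $2^{nH(U_1|U_0)}$ labels, so some label is carried by about $2^{nH(U_0)}$ pairs. \emph{No two of these pairs have the same $u_0$.} The sequences with this label therefore form a codebook that serves about $2^{nH(U_0)}$ source sequences.

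Two points remain. With several descriptions, the total label rate $H(U_\cM|U_0)$ must be divided among them so that every decoder succeeds. Also, ``about'' hides a small exponential factor, so the fraction of source sequences served may tend to zero. The first point is settled by submodularity, and the second by translation.

\section{Main Result}

\subsection{The General Inner Bound}

Let $\widehat\cR^{(t)}_{in}$ be the set of pairs $(\bar\alpha,\bar\beta)$ for which there are random variables $U_1,\ldots,U_5$ as above and non-negative vectors $\alpha,\beta,\gamma\in\mathbb{R}^5$ such that:
\begin{enumerate}
\item For each $(q_1,q_2)$ there is a function $f_{q_1,q_2}$ such that $f_{q_1,q_2}(U_{\cA_{q_1q_2}})$ equals $V_1$ if $q_1=q_2$, and equals $V_2$ otherwise;
\item $\gamma$ satisfies \eqref{eq:cover}, and $\beta$ is decodable on each of the four sets $\cA_{q_1q_2}$;
\item For each $d$, either $\alpha$ is decodable on $\cB_d$, or $\alpha_i=\beta_i$ for all $i\in\cB_d$;
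\item $2t\bar\alpha\ge\alpha_1+\alpha_2+\alpha_3+\alpha_4+\alpha_5$ and $4t\bar\beta\ge2\beta_1+\beta_2+\beta_3+\beta_4+\beta_5$.
\end{enumerate}
Here $(\beta_1,\ldots,\beta_5)$ is the vector $(\beta_1^{(0)},\beta_1^{(1)},\beta_1^{(2)},\beta_2^{(1)},\beta_2^{(2)})$ of \cite{tsc}, and likewise for $\alpha$ and $\gamma$. The region $\cR^{(t)}_{in}$ of \cite{tsc} imposes the same four conditions.\footnote{The last line of item 3 in \cite{tsc} sets the storage rates of database 2 to $(\beta_1^{(1)},\beta_1^{(2)})$. This is a misprint for $(\beta_2^{(1)},\beta_2^{(2)})$, which is what the proof of Corollary 2 there uses. Read literally, it would give the impossible value $\bar\alpha=1/2$: take $t=1$, $X_0=V_1+V_2$, constant $X_1,X_2$, $Y_1=V_1$, $Y_2=V_2$, and $\beta=\gamma=(1,0,0,1,1)$.} It also requires $\alpha_i\le\beta_i\le\gamma_i$, and prescribes by a test which alternative is taken in item 3. We need neither restriction. Thus $\cR^{(t)}_{in}\subseteq\widehat\cR^{(t)}_{in}$, and the following theorem contains \cite[Theorem 1]{tsc}.

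\begin{thm}\label{thm:main}
For every $t\ge1$, $\widehat\cR^{(t)}_{in}\subseteq\cR$. Every pair in $\widehat\cR^{(t)}_{in}$ is achieved with the queries \eqref{eq:query}.
\end{thm}

From now on, fix variables and rates satisfying items 1--4. We first build a code that is exact on a large set of message pairs. Below, $u=(u_0,\ldots,u_5)$ is a tuple of length-$n$ sequences, and $P$ denotes the distribution of $n$ independent copies of $(U_0,\ldots,U_5)$, or any of its marginals. One quantity \emph{determines} another on a set of tuples if any two tuples of the set that agree in the first also agree in the second.

\begin{prop}\label{prop:partial}
For every $\delta>0$ and all sufficiently large $n$, there are a set $\cC$ of tuples of positive probability, and labels $a_i(u_i)$ of $\lceil n\alpha_i\rceil$ bits and $b_i(u_i)$ of $\lceil n\beta_i\rceil$ bits for $i\in\cM$, such that $|\cC|\ge2^{n(2t-17\delta)}$ and, on $\cC$:
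\begin{enumerate}[label=(\roman*)]
\item $(b_i(u_i))_{i\in\cA}$ determines $u_\cA$, for each of the four sets $\cA=\cA_{q_1q_2}$;
\item $(a_i(u_i))_{i\in\cB_d}$ determines $(b_i(u_i))_{i\in\cB_d}$, for $d=1,2$;
\item $u_0$ determines $u$.
\end{enumerate}
\end{prop}

The reason this needs no covering lemma is that all the hypotheses can be put in Slepian-Wolf form.

\begin{lemma}\label{lem:rates}
There are $r_1,\ldots,r_5\ge0$ with $r(\cM)=H(U_\cM|U_0)$ such that
\begin{align}
r(J)&\ge H(U_J|U_0,U_{\cM\setminus J})&&\text{for all }J\subseteq\cM,\label{eq:sw1}\\
r(J)+\rho(J)&\ge H(U_J|U_{\cA\setminus J})&&\text{for all }J\subseteq\cA,\text{ whenever $\rho$ is decodable on }\cA.\label{eq:sw2}
\end{align}
\end{lemma}

\begin{proof}
Let $g(J)=H(U_J|U_0)$, and start from $r_i=H(U_i)-\gamma_i$. Then \eqref{eq:pack} is \eqref{eq:sw2}, and \eqref{eq:cover} says that $r(J)\le g(J)$ for all $J$. Raise $r_1,\ldots,r_5$ in turn, each as far as the inequalities $r(J)\le g(J)$ allow. This preserves \eqref{eq:sw2}, and afterwards every index lies in a \emph{tight} set, that is, a set with $r(J)=g(J)$. If $J$ and $K$ are tight, then by submodularity
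\[
r(J\cup K)=g(J)+g(K)-r(J\cap K)\ge g(J)+g(K)-g(J\cap K)\ge g(J\cup K),
\]
so $J\cup K$ is tight. Hence $\cM$ is tight, and
\[
r(J)=g(\cM)-r(\cM\setminus J)\ge g(\cM)-g(\cM\setminus J)=H(U_J|U_0,U_{\cM\setminus J}).
\]
This is \eqref{eq:sw1}, and its singleton cases give $r_i\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:partial}]
\emph{Typical tuples:} Let $\cT$ be the finite set of tuples $u$ with $|\log P(u_K)+nH(U_K)|\le n\delta$ for all $K\subseteq\{0,\ldots,5\}$. By the weak law of large numbers, $P(\cT)\ge1/2$ for large $n$, so
\begin{align}
|\cT|\ge2^{n(H(U_0,U_\cM)-\delta)-1}.\label{eq:size}
\end{align}
For $u\in\cT$ and disjoint sets $J,K$, we also have
\begin{align}
\bigl|\{u'_J:\ u'\in\cT,\ u'_K=u_K\}\bigr|\le2^{n(H(U_J|U_K)+2\delta)}.\label{eq:fiber}
\end{align}
Indeed, each such $(u'_J,u_K)$ has probability at least $2^{-n(H(U_{J\cup K})+\delta)}$, and these probabilities sum to at most $P(u_K)\le2^{-n(H(U_K)-\delta)}$.

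\medskip\noindent
\emph{Binning:} Take $r$ from Lemma \ref{lem:rates}. For each $i\in\cM$, give each sequence $u_i$ independent uniform labels $a_i(u_i)$, $b_i(u_i)$, $c_i(u_i)$ of $\lceil n\alpha_i\rceil$, $\lceil n\beta_i\rceil$, $\lceil n(r_i+3\delta)\rceil$ bits. If $\alpha$ is not decodable on $\cB_d$, then $\alpha_i=\beta_i$ on $\cB_d$, and we take $a_i=b_i$ there instead. Consider the following decoders, at most seven in all.
\begin{center}
\begin{tabular}{l|l|l}
decoder & observes & wants\\\hline
one for each $\cA=\cA_{q_1q_2}$ & $b_i(u_i),c_i(u_i)$ for $i\in\cA$ & $u_\cA$\\
one for each $\cB_d$ on which $\alpha$ is decodable & $a_i(u_i),c_i(u_i)$ for $i\in\cB_d$ & $u_{\cB_d}$\\
one additional decoder & $u_0$, and $c_i(u_i)$ for $i\in\cM$ & $u_\cM$
\end{tabular}
\end{center}
Call $u\in\cT$ \emph{bad} if, for some decoder, some $u'\in\cT$ gives the same observation as $u$ but has a different wanted part.

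Fix $u$, a decoder, and the non-empty set $J$ of wanted indices at which $u'$ differs from $u$. For a decoder in the first row, \eqref{eq:fiber} allows at most $2^{n(H(U_J|U_{\cA\setminus J})+2\delta)}$ values of $u'_J$. Each has the same observed labels as $u_J$ with probability at most $2^{-n(r(J)+\beta(J)+3\delta)}$. By \eqref{eq:sw2}, the product of these two bounds is at most $2^{-n\delta}$. The second row is the same with $(\alpha,\cB_d)$ in place of $(\beta,\cA)$. For the last row the two bounds are $2^{n(H(U_J|U_0,U_{\cM\setminus J})+2\delta)}$ and $2^{-n(r(J)+3\delta)}$, and \eqref{eq:sw1} gives the same conclusion. Thus $u$ is bad with probability at most $7\cdot31\cdot2^{-n\delta}\le1/2$ for large $n$. Fix labels for which at least half of $\cT$ is not bad.

\medskip\noindent
\emph{Counting:} The vector $(c_i(u_i))_{i\in\cM}$ takes at most $2^{n(r(\cM)+15\delta)+5}$ values. By \eqref{eq:size}, it is constant on some set $\cC\subseteq\cT$ of tuples that are not bad, with
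\[
|\cC|\ge2^{n(H(U_0,U_\cM)-r(\cM)-16\delta)-7}=2^{n(2t-16\delta)-7}\ge2^{n(2t-17\delta)}
\]
for large $n$. Here we used $r(\cM)=H(U_\cM|U_0)$. On $\cC$, each decoder's observation determines its wanted part, and the labels $c_i$ can be omitted because they are constant. The three rows of the table now give (i), (ii), and (iii). For a database with no decoder, (ii) holds because $a_i=b_i$.
\end{proof}

It remains to extend this code to all message pairs.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $\epsilon>0$, let $\delta=\epsilon/10$ and $n=\lceil L/t\rceil$, with $L$ large. Pad each message with zeros to $nt$ bits. The pair $w=(w_1,w_2)\in\F_2^{nt}\times\F_2^{nt}$ can then be read as a sequence of $n$ values of $U_0$. Take $\cC$ from Proposition \ref{prop:partial}, and let $\cG=\{u_0:u\in\cC\}$. By (iii), $|\cG|=|\cC|$, so $\cG$ contains at least a fraction $2^{-17n\delta}$ of the $2^{2nt}$ pairs.

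\medskip\noindent
\emph{Translation:} Let $m=\lceil18n\delta\rceil$, and draw independent uniform shifts $z^s=(z^s_1,z^s_2)\in\F_2^{nt}\times\F_2^{nt}$, indexed by $s\in\{0,1\}^m$. The probability that some $w$ has $w+z^s\notin\cG$ for every $s$ is at most
\[
2^{2nt}\bigl(1-2^{-17n\delta}\bigr)^{2^m}\le2^{2nt}\exp(-2^{n\delta})<1
\]
for large $n$. Fix shifts for which there is no such $w$.

\medskip\noindent
\emph{Storage:} Given $w$, take the first $s$ with $w+z^s\in\cG$, and the tuple $u\in\cC$ with $u_0=w+z^s$. Database $d$ stores $(a_i(u_i))_{i\in\cB_d}$, and database 1 also stores $s$.

\medskip\noindent
\emph{Retrieval:} The user sends the queries \eqref{eq:query}, so the code is private. On query $q_1$, database 1 returns $s$, $b_1(u_1)$, and $b_{1+q_1}(u_{1+q_1})$. On query $q_2$, database 2 returns $b_{3+q_2}(u_{3+q_2})$. By (ii), each answer is a function of the query and the stored string. By (i), the user recovers $u_{\cA_{q_1q_2}}$. Since $P(u)>0$, applying $f_{q_1,q_2}$ symbol by symbol gives the $k$-th component of $u_0$, which is $w_k+z^s_k$. The user knows $s$, and subtracts $z^s_k$ to obtain $w_k$. This works for every $w$ and every query pair.

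\medskip\noindent
\emph{Rates:} By item 4, the total storage and the expected total download are at most
\begin{align*}
n\alpha(\cM)+5+m&\le2nt\bar\alpha+18n\delta+6,\\
n\Bigl(\beta_1+\tfrac12(\beta_2+\beta_3+\beta_4+\beta_5)\Bigr)+3+m&\le2nt\bar\beta+18n\delta+4,
\end{align*}
respectively. Divided by $2L$, the right-hand sides tend to $\bar\alpha+9\delta/t$ and $\bar\beta+9\delta/t$. Since $9\delta/t<\epsilon$, the theorem follows.
\end{proof}

\subsection{Relation to the Original Argument}

The intermediate result \cite[Theorem 2]{tsc} asks for a code with small error, with the queries \eqref{eq:query}, and with equal loads on the two databases. It follows from Theorem \ref{thm:main}, even with zero error. Split each message into two halves, padding if necessary, and use the code above on each half, exchanging the roles of the databases on the second. One query pair serves both halves, because the distributions in \eqref{eq:query} are unchanged when the two queries are swapped.

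The translation step also settles a point that the expurgation in \cite{tsc} passes over. There, pairs of shorter messages are mapped into the correctly decoded pairs by an arbitrary one-to-one map. The user learns only one component of the image, and for an arbitrary map this component need not determine the requested message. A translation acts on the two messages separately, so this difficulty does not arise.

\section{Conclusion}

We have proved the inner bound of Tian, Sun, and Chen for the zero-error $(2,2)$ PIR system from one Slepian-Wolf estimate and a count. The covering constraints enter only through Lemma \ref{lem:rates}, where they become the constraints of an additional decoder. The count covers only a possibly vanishing fraction of the message pairs. This suffices because the messages range over a full vector space and are encoded jointly, so a translation can be chosen for each pair and reported at an arbitrarily small rate.

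\end{document}
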